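# Confidence regions of optimal size for causal discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery algorithms usually return one completed partially directed acyclic graph (CPDAG), and weak dependences can make it wrong. Kang, Mazumder, Lembo and Taeb (2026) proved that randomly perturbed runs of the PC algorithm cover the true CPDAG asymptotically when the number $p$ of variables is fixed. We replace the perturbations by deterministic corrections and obtain coverage, and collapse under strong signals, in finite samples. We also determine how small a valid region can be, for budgets $s$ that are small relative to $p$. If at most $s$ tests are weak, our region has at most $(55p/s)^s$ members and model-oriented diameter at most $2s$. If the weak edges and triples can be attributed to $s$ vertex pairs and in-degrees are at most $q$, it has at most $(50q2^qp^2/s)^s$ members and diameter $O(qs)$, and $p$ may far exceed the sample size. Minimax lower bounds match all four expressions up to their absolute constants. The cardinality bounds also bound the number of runs, whereas perturbed PC needs exponentially many runs to cover a star with one weak edge.

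## 1. Introduction

A directed acyclic graph (DAG) describes which variables act directly on which others. Observational data identify it at best up to Markov equivalence, so the usual target is the CPDAG representing its class (Verma and Pearl, 1990).

Point estimation of the CPDAG is well studied. The PC algorithm (Spirtes et al., 2000) is consistent in high dimensions under strong faithfulness (Kalisch and Bühlmann, 2007). That assumption often fails (Uhler et al., 2013), and faithfulness alone does not permit uniform consistency (Robins et al., 2003).

Several recent papers address the resulting uncertainty. Edgar and Battey (2026) form confidence sets of Gaussian causal models from likelihood ratio tests. Jahn et al. (2026) control the false discovery rate of a set of DAGs. Zhao (2026) determines how a weak edge affects the length of confidence intervals for a causal effect. Harviainen et al. (2026) learn from an independence oracle that errs at most $s$ times, by trying all $2^{O(ps)}$ sets of erroneous answers. These papers do not determine the optimal size of a confidence region for the CPDAG.

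The closest work is that of Kang et al. (2026), who analyze the perturbed PC algorithm of Chang et al. (2026). This algorithm adds Gaussian noise to every test statistic and collects the outputs of $M$ runs. Their Theorem 2 gives conditions under which the collection contains the true CPDAG (*coverage*) or consists of it alone (*collapse*). Their default tuning has a parameter $B$ and gives coverage when fewer than $B$ tests are weak. The theorem is asymptotic with $p$ fixed, and they pose growing $p$ as an open problem. Outside the collapse regime it does not bound the spread of the collection, and its collapse condition fails for the default tuning once $B>1$.

### 1.1. Our contributions

We first introduce *budgeted PC* and prove coverage and collapse in finite samples (Theorem 1). The user supplies a budget $s$, which plays the role of $B$. It can count weak tests, as in Kang et al. It can also count vertex pairs, a much less demanding choice because one weak edge can make $2^{p-2}$ tests weak. Under strong signals, the output at every budget consists exactly of graphs that every valid region must cover.

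We next determine the minimax size of a valid region. The upper bounds below are from Theorem 1, and the lower bounds are from Theorem 2. Those theorems give the ranges of $s$ and the dependence on the confidence level.

| Budget | Quantity | Lower bound | Budgeted PC |
|---|---|---|---|
| $s$ tests, no sparsity | cardinality | $(p/(3s))^s$ | $(55p/s)^s$ |
| | diameter | $2s$ | $2s$ |
| $s$ pairs, in-degree at most $q$ | cardinality | $(q2^qp^2/(128s))^s$ | $(50q2^qp^2/s)^s$ |
| | diameter | $\lfloor q/3\rfloor s$ | $(8q+4)s$ |

Finally, we show that the change of algorithm is needed for the pair budget. Budgeted PC covers a star with one weak edge in $O(p^2)$ runs. Perturbed PC needs $e^{\Omega(p)}$ runs for every threshold, and $e^{\Omega(2^p)}$ runs in its default regime (Theorem 3).

Sections 2 and 3 give the definitions. Section 4 presents the procedure and the three theorems, and Section 5 states the combinatorial results behind them. Proofs are in the appendices.

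## 2. Background

### 2.1. Graphical preliminaries

Let $V=[p]$ with $p\ge3$. A triple $(i,k,j)$ is *unshielded* if its *center* $k$ is adjacent to the nonadjacent vertices $i$ and $j$. Its *legs* are $\{i,k\}$ and $\{k,j\}$, and its *shield* is $\{i,j\}$. It is a *collider* if $i\to k\leftarrow j$.

A *pattern* is an undirected graph with some unshielded triples marked. The pattern of a DAG is its skeleton with the colliders marked. Two DAGs are Markov equivalent exactly when their patterns coincide (Verma and Pearl, 1990), so we identify a CPDAG with its pattern. A DAG with a given pattern can be found, or shown not to exist, in polynomial time (Dor and Tarsi, 1992).

Let $W$ be a set of vertex pairs. A triple *avoids* $W$ if its legs and shield lie outside $W$. Two patterns *agree off* $W$ if they have the same adjacencies outside $W$ and the same marks on unshielded triples avoiding $W$.

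Fix $1\le q\le p-1$, and let $\mathfrak G_q$ be the set of CPDAGs whose DAGs have in-degree at most $q$. Equivalent DAGs have the same maximum in-degree. Taking $q=p-1$ imposes no restriction.

### 2.2. CPDAGs as models

All Gaussian distributions below are nondegenerate. We use the following standard facts (Spirtes et al., 2000; Uhler et al., 2013). A *separator* is a d-separating set.

**Fact 1.** If $i$ precedes $j$ in a topological order and they are nonadjacent, every set of predecessors of $j$ that contains $\mathrm{Pa}(j)$ and omits $i$ separates them. The center of an unshielded triple lies in no separator of its endpoints if it is a collider, and in every separator otherwise.

**Fact 2.** For fixed positive error variances, a linear Gaussian structural equation model is faithful to its DAG for almost every choice of edge coefficients.

### 2.3. The CPDAG poset and its distance

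Write $\mathcal G\preceq\mathcal H$ if every d-separation of $\mathcal H$ holds in $\mathcal G$, and let $\operatorname{rank}\mathcal G$ be the number of edges. The *model-oriented distance* $d$ of Taeb et al. (2025) is the shortest path distance in the Hasse diagram of the poset of all CPDAGs. Diameters refer to $d$.

**Fact 3** (Chickering, 2002; Taeb et al., 2025). Two CPDAGs are at distance one exactly when they have DAG representatives differing by one edge addition. If $\mathcal G\preceq\mathcal H$, then $d(\mathcal G,\mathcal H)=\operatorname{rank}\mathcal H-\operatorname{rank}\mathcal G$.

## 3. Confidence regions over CPDAGs

### 3.1. Setup

We observe $n\ge q+3$ independent draws from a Gaussian $P^\star$ that is Markov to $\mathcal G^\star\in\mathfrak G_q$. A *test* is an unordered pair $\{i,j\}$ together with a set $S\subseteq V\setminus\{i,j\}$ of size at most $q$. Let $\mathcal T$ be the set of tests and $L=|\mathcal T|\le p^{q+2}$. Let $\mathcal C(\mathcal G)\subseteq\mathcal T$ consist of the tests that are d-connected in $\mathcal G$.

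For $l\in\mathcal T$, let $\psi_l=\operatorname{artanh}\rho_l$ be the Fisher transform of the partial correlation, and $\widehat\psi_l$ its sample version. Fix $\nu\in(0,1)$ and define $\tau>0$ by
$$
(\cosh\tau)^{n-q-2}=L/\nu .
$$
If $y=\log(L/\nu)/(n-q-2)\le1$, then $\cosh(2\sqrt y)\ge1+2y\ge e^y$, so $\tau\le2\sqrt y$. The *strong* tests and the *rejected* tests are
$$
\mathcal S(P)=\{l:|\psi_l(P)|>2\tau\},\qquad \widehat{\mathcal R}=\{l:|\widehat\psi_l|>\tau\}.
$$

### 3.2. Two types of budgets

The *tests of an edge* of $\mathcal G$ are all tests on that pair. The *tests of an unshielded triple* $(i,k,j)$ are the tests $(i,j,S)$ with $k\in S$ if it is a collider, and with $k\notin S$ otherwise. All of these lie in $\mathcal C(\mathcal G)$.

**Definition 1 (Weakness).** Let $\mathcal R\subseteq\mathcal T$. A set $W$ of pairs is a *witness* for $(\mathcal G,\mathcal R)$ if $\mathcal R$ contains all tests of the edges outside $W$ and of the unshielded triples avoiding $W$. Put
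$$
w_{\rm test}(\mathcal G,\mathcal R)=|\mathcal C(\mathcal G)\setminus\mathcal R|,\qquad
w_{\rm pair}(\mathcal G,\mathcal R)=\min\{|W|:W\text{ is a witness}\}.
$$

The pairs of the tests in $\mathcal C(\mathcal G)\setminus\mathcal R$ form a witness, so $w_{\rm pair}\le w_{\rm test}$. Neither quantity increases when $\mathcal R$ grows. The condition $w_{\rm pair}(\mathcal G,\mathcal S(P))=0$ is a version of restricted strong faithfulness (Ramsey et al., 2006; Uhler et al., 2013). Charging a triple to any of its three pairs follows the distance bound of Taeb et al. (2025).

Below, $w$ stands for either quantity and $s\ge0$ is an integer.

**Definition 2 (Validity).** A possibly randomized region $\widehat{\mathfrak C}$ is *valid at budget $s$* if $\mathbb P_P(\mathcal G\in\widehat{\mathfrak C})\ge1-\nu$ whenever $P$ is Gaussian, $P$ is faithful to $\mathcal G\in\mathfrak G_q$, and $w(\mathcal G,\mathcal S(P))\le s$. The *identified set* of a Gaussian $P$ is
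$$
\mathfrak I_s(P)=\{\mathcal G\in\mathfrak G_q:\ P\text{ is Markov to }\mathcal G,\ w(\mathcal G,\mathcal S(P))\le s\}.
$$

**Example 1.** Let $q=1$, and let $\mathcal G^\star$ be an undirected forest with edge correlations $|r_e|\le1/2$. Correlations multiply along paths. Hence $|\rho_{ij|k}|\ge\frac34|\rho_{ij}|$ when $k$ is off the path from $i$ to $j$. It follows that the edges with $|r_e|\le2\sqrt\tau$ form a witness. A long path with all $r_e=1/2$ therefore has $w_{\rm pair}=0$ once $n\gtrsim\log(p/\nu)$. Its $w_{\rm test}$ is at least of order $p^2$ when $p\gg\log n$, because distant vertices are almost uncorrelated.

## 4. Constructing a confidence region via budgeted PC

### 4.1. The procedure

For $\mathcal R\subseteq\mathcal T$, define
$$
\mathfrak F_s(\mathcal R)=\{\mathcal G\in\mathfrak G_q:\ \mathcal R\subseteq\mathcal C(\mathcal G),\ w(\mathcal G,\mathcal R)\le s\}.
$$
Our region is $\widehat{\mathfrak G}_s=\mathfrak F_s(\widehat{\mathcal R})$. It is computed as follows.

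**Algorithm 1 (Budgeted PC).**

1. Perform every test in $\mathcal T$ once, obtaining $\widehat{\mathcal R}$.
2. Generate the corrected patterns of Proposition 1 for a test budget, or of Proposition 3 for a pair budget. Each correction is one *run*.
3. Keep a pattern if it is that of some $\mathcal G\in\mathfrak G_q$ with $\widehat{\mathcal R}\subseteq\mathcal C(\mathcal G)$ and the budget is met. For a pair budget, the correction names a set $W$, and we check that it is a witness.

Each run takes time polynomial in $p$ and $L$. Step 1 uses all conditioning sets of size at most $q$. Restricting them to current neighbors, as PC does, allows missed edges to create false ones (see Jahn et al., 2026).

### 4.2. Analyzing the procedure

#### 4.2.1. A preliminary lemma

**Lemma 1.** With probability at least $1-\nu$,
$$
\mathcal S(P^\star)\subseteq\widehat{\mathcal R}\subseteq\{l:\psi_l\ne0\}.\tag{1}
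$$

#### 4.2.2. Finite-sample guarantees

**Theorem 1 (Coverage, collapse and size).** On the event (1), parts (a) and (b) hold for both types of budget and all $s$.

**(a) Coverage.** $\mathfrak I_s(P^\star)\subseteq\widehat{\mathfrak G}_s$. In particular, $\mathcal G^\star\in\widehat{\mathfrak G}_s$ whenever $w(\mathcal G^\star,\mathcal S(P^\star))\le s$.

**(b) Collapse.** If $w(\mathcal G^\star,\mathcal S(P^\star))=0$, then $\widehat{\mathfrak G}_0=\{\mathcal G^\star\}$. If every test with $\psi_l\ne0$ is strong, then $\widehat{\mathfrak G}_s=\mathfrak I_s(P^\star)$.

Parts (c) and (d) hold for every dataset. Let $M_s\ge|\widehat{\mathfrak G}_s|$ be the number of runs.

**(c) Size under a test budget.** Let $q=p-1$. Then $\operatorname{diam}\widehat{\mathfrak G}_s\le2s$, and $M_s\le(55p/s)^s$ for $1\le s\le p$.

**(d) Size under a pair budget.** We have $\operatorname{diam}\widehat{\mathfrak G}_s\le(8q+4)s$ and $M_s\le(18q^22^qp^2)^s$. For $1\le s\le p/q^2$, also $M_s\le(50q2^qp^2/s)^s$.

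In particular, a ball centered at any member of $\widehat{\mathfrak G}_s$, with the corresponding diameter bound as radius, is a valid confidence ball.

#### 4.2.3. Interpreting the theorem

Consider the setting of Kang et al. (2026), in which $p$ is fixed, $q=p-1$, $P^\star$ is faithful and $n\to\infty$. Then $\tau=O(n^{-1/2})$. A test that is strong in their sense has $\sqrt n|\psi_l|\to\infty$, so it is eventually strong in ours. If $L_{\rm weak}$ is their number of weak tests, then for large $n$
$$
w_{\rm pair}(\mathcal G^\star,\mathcal S(P^\star))\le w_{\rm test}(\mathcal G^\star,\mathcal S(P^\star))\le L_{\rm weak}.
$$
Thus $\widehat{\mathfrak G}_s$ has the guarantees of parts (a)(i), (a)(ii) and (b) of their Theorem 2 with $s=L$, $s=L_{\rm weak}$ and $s=0$, respectively.

One budget can also give both protection against weak tests and collapse. Suppose $\mathcal G^\star$ is an undirected forest and all tests in $\mathcal C(\mathcal G^\star)$ are strong. Any other graph to which $P^\star$ is Markov has an extra edge, whose endpoints have at least $2^{p-3}$ separators in $\mathcal G^\star$. Hence $\widehat{\mathfrak G}_s=\{\mathcal G^\star\}$ on (1) for every test budget $s<2^{p-3}$.

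For sparse graphs, $\tau$ is at most of order $\{q\log(p/\nu)/n\}^{1/2}$. The theorem is then informative for $p\gg n$, with no bound on out-degrees or on the condition number.

### 4.3. Optimality

**Theorem 2 (Lower bounds).** Let $\widehat{\mathfrak C}$ be valid at budget $s$. Suprema range over the distributions $P$ in the definition of validity.

**(a)** For every Gaussian $P$ and every $\mathcal G\in\mathfrak I_s(P)$, we have $\mathbb P_P(\mathcal G\in\widehat{\mathfrak C})\ge1-\nu$.

**(b)** For a test budget, let $q=p-1$ and $1\le s\le p/4$, and let $n$ be large enough given $p$ and $\nu$. Then
$$
\sup_P\mathbb E_P|\widehat{\mathfrak C}|\ge(1-\nu)\Big(\frac p{3s}\Big)^s,\qquad
\sup_P\mathbb P_P(\operatorname{diam}\widehat{\mathfrak C}\ge2s)\ge1-2\nu .
$$

**(c)** For a pair budget, let $q\ge3$, $1\le s\le p/(4q)$ and $n\ge C_q\log(p/\nu)$, where $C_q$ depends only on $q$. Then
$$
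\sup_P\mathbb E_P|\widehat{\mathfrak C}|\ge(1-\nu)\Big(\frac{q2^qp^2}{128s}\Big)^s,\qquad
\sup_P\mathbb P_P\big(\operatorname{diam}\widehat{\mathfrak C}\ge\lfloor q/3\rfloor s\big)\ge1-2\nu .
$$

Part (a) shows that the collapse in Theorem 1(b) cannot be taken further. It also explains why we use balls rather than the poset intervals of Kang et al. At $P=\mathcal N(0,I)$ and pair budget one, the identified set contains the empty graph and every one-edge graph. The endpoints of a valid interval therefore differ in rank by at least $(1-2\nu)\binom p2$ in expectation.

### 4.4. Comparison with perturbed PC

A run of perturbed PC follows PC, but rejects a test $l$ with conditioning set $S$ when $|T_l+\eta Z|>t$. Here $T_l=(n-|S|-3)^{1/2}\widehat\psi_l$, and the standard normal variables $Z$ are independent across tests and runs.

**Theorem 3 (One weak edge).** Fix $p$ and $\underline\eta>0$. Let $\mathcal G^\star$ be the undirected star with center $2$. Let $P_n^\star$ be the Gaussian tree distribution with correlation $1/n$ on $\{1,2\}$ and $n^{-1/5}$ on the other edges. For large $n$, it is faithful and $w_{\rm pair}(\mathcal G^\star,\mathcal S(P_n^\star))\le1$. There are $\varepsilon_n\to0$ such that the probability that one of $M$ perturbed runs returns $\mathcal G^\star$ is at most:

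**(a)** $\varepsilon_n+M(4/5)^{p-2}$, for all $t>0$ and $\eta\ge\underline\eta$, with or without a cap on the size of conditioning sets;

**(b)** $0.05+\varepsilon_n+M(0.85)^{2^{p-2}}$, for $\eta=1$ and all $t\ge1$, without a cap.

For large $n$, budgeted PC with $q=1$ and pair budget one covers this star with probability at least $1-\nu$, using at most $100p^2$ runs.

## 5. Theoretical results for computation

Throughout this section $\mathcal R\subseteq\mathcal T$ is arbitrary. We call a test, or its conditioning set, *accepted* if the test lies outside $\mathcal R$.

### 5.1. Bounds for a test budget

We start from the majority rule of Colombo and Maathuis (2014). Overturning the majority at a pair costs at least half of its accepted tests, and only $O(pm)$ pairs can have exactly $m\ge1$ accepted tests. This replaces the exponentially large number $L$ of tests by $p$ in the count.

**Proposition 1.** Let $q=p-1$ and $w=w_{\rm test}$. Then $\operatorname{diam}\mathfrak F_s(\mathcal R)\le2s$. One can generate a list of patterns containing $\mathfrak F_s(\mathcal R)$, whose length is at most $(55p/s)^s$ when $1\le s\le p$.

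### 5.2. Bounds for a pair budget

Let $\Gamma$ be the graph of pairs with no accepted test. Choose one accepted set for every other pair. Mark an unshielded triple of $\Gamma$ if its center is outside the set chosen for its shield. Call the resulting pattern $\Pi$. It need not be the pattern of a DAG.

**Lemma 2.** Suppose $\mathcal G\in\mathfrak G_q$, $\mathcal R\subseteq\mathcal C(\mathcal G)$, and $W$ is a witness. Then $\Gamma\subseteq\operatorname{Skel}(\mathcal G)$, and $\mathcal G$ agrees with $\Pi$ off $W$.

A single pair can lie in $p-2$ triples and can affect orientations throughout the graph. Its effect on the distance is nevertheless bounded in terms of $q$.

**Proposition 2.** If $\mathcal G,\mathcal G'\in\mathfrak G_q$ agree off $W$, then $d(\mathcal G,\mathcal G')\le(4q+2)|W|$.

To correct $\Pi$ at a pair, it suffices to know the parents of its later endpoint. Guessing them directly costs a factor $p^q$. We recover them from a clique of $\Gamma$ instead.

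**Proposition 3.** Let $w=w_{\rm pair}$ and $N=(q+1)2^qp$. One can generate a list of at most
$$
\binom{N+s}{s}\big\{2p+2(q+1)\min(p,qs)\big\}^s\tag{2}
$$
patterns, each accompanied by a set of at most $s$ pairs, in which every member of $\mathfrak F_s(\mathcal R)$ appears with a witness.

The factor $q$ in Proposition 2 is needed, even for two graphs that explain the same distribution.

**Proposition 4.** For every $m\ge1$, there are DAGs $D,D'$ on $3m+2$ vertices with in-degree at most $3m$, a pair $\{x,y\}$, and a Gaussian $P$ Markov to both DAGs, such that:

**(a)** the CPDAGs of $D$ and $D'$ are at distance at least $m$;

**(b)** in both DAGs, every test of an edge, or of an unshielded triple avoiding $\{\{x,y\}\}$, has nonzero partial correlation.

## 6. Discussion

We obtained finite-sample coverage and collapse from a collection whose cardinality and diameter are minimax up to absolute constants in the stated expressions. Propositions 1–3 hold for any set of rejections. Coverage of $\mathcal G^\star$ and the size bounds therefore extend to non-Gaussian tests satisfying the analogue of (1).

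Some limitations remain. The budget must be supplied. The least $s$ with $\widehat{\mathfrak G}_s\ne\emptyset$ is a lower confidence bound for the true weakness, but by Theorem 2(a) a region valid at every budget must cover every graph in $\mathfrak G_q$ at $\mathcal N(0,I)$. All $L$ tests are performed, which is expensive for large $q$. We do not claim that the margin $2\tau$ is optimal, and our cardinality bounds are not shown to be tight for large $s$. We have not evaluated the method empirically.

## Appendix A. Proofs for Section 4

### A.1. Proof of Lemma 1

Fix a test with conditioning set $S$, and put $m=n-1-|S|$. Its sample partial correlation has the law of $\langle U,U'\rangle/(\|U\|\|U'\|)$, where $(U_k,U_k')$, $k\le m$, are independent centered Gaussian pairs with unit variances and correlation $\rho$ (Fisher, 1924).

If $\rho=0$, then $\widehat\rho^2$ is $\mathrm{Beta}(\frac12,\frac{m-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{m-1}2)$. Hence
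$$
\mathbb P(|\widehat\psi|>\tau)\le(1-\tanh^2\tau)^{(m-1)/2}=(\cosh\tau)^{-(m-1)}.
$$

For a strong test, assume by symmetry that $\psi>2\tau$. We use the sum and difference transformation of Pitman (1939). If $\widehat\psi\le\tau$, then $2\langle U,U'\rangle\le\tanh(\tau)(\|U\|^2+\|U'\|^2)$. This gives $\|U+U'\|^2/\|U-U'\|^2\le e^{2\tau}$. The ratio equals $e^{2\psi}Q/Q'$ for independent $\chi_m^2$ variables $Q,Q'$. Thus $Q'\ge cQ$ with $c=e^{2\tau}$. For $\lambda=(c-1)/(4c)$,
$$
\mathbb P(Q'\ge cQ)\le\mathbb Ee^{\lambda(Q'-cQ)}=\{(1-2\lambda)(1+2\lambda c)\}^{-m/2}=(\cosh\tau)^{-m}.
$$
Since $m-1\ge n-q-2$, each test violates (1) with probability at most $\nu/L$. A union bound completes the proof. ∎

### A.2. Proof of Theorem 1

A Gaussian $P$ is Markov to $\mathcal G\in\mathfrak G_q$ if and only if
$$
\{l:\psi_l(P)\ne0\}\subseteq\mathcal C(\mathcal G).\tag{3}
$$
Necessity is the global Markov property. Conversely, (3) and Fact 1 make each variable conditionally uncorrelated, given its parents, with each of its other predecessors. For a Gaussian this yields the DAG factorization.

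**(a)** If $\mathcal G\in\mathfrak I_s(P^\star)$, then (1) and (3) give $\widehat{\mathcal R}\subseteq\mathcal C(\mathcal G)$. Also $w(\mathcal G,\widehat{\mathcal R})\le w(\mathcal G,\mathcal S(P^\star))\le s$.

**(b)** By Lemma 2, every member of $\widehat{\mathfrak G}_0$ has pattern $\Pi$, so there is at most one. With (a), this proves the first claim. Under the second hypothesis the three sets in (1) coincide, and (3) gives $\widehat{\mathfrak G}_s=\mathfrak I_s(P^\star)$.

**(c)** This is Proposition 1.

**(d)** Two members with witnesses $W,W'$ agree off $W\cup W'$ by Lemma 2. Proposition 2 then gives the diameter.

The first factor in (2) is at most $(N+1)^s\le(3q2^qp)^s$, and the second is at most $(6qp)^s$. If $1\le s\le p/q^2$, the first is at most $\{e(N+s)/s\}^s\le(3eq2^qp/s)^s$, and the second is at most $(6p)^s$. Finally, $18e<50$. ∎

### A.3. Proof of Theorem 2

**(a)** By Fact 2, there are Gaussians $P_k\to P$ that are faithful to $\mathcal G$. Strength is defined by a strict inequality, so $\mathcal S(P_k)\supseteq\mathcal S(P)$ for large $k$. Validity therefore applies to $(P_k,\mathcal G)$. The laws of the $n$ observations converge in total variation, which proves the claim.

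The same approximation shows that it suffices to prove each remaining bound at some $P$ with $\mathfrak I_s(P)\ne\emptyset$. By (a), we have $\mathbb E_P|\widehat{\mathfrak C}|\ge(1-\nu)|\mathfrak I_s(P)|$. Any two members of $\mathfrak I_s(P)$ are covered together with probability at least $1-2\nu$. So we only need to exhibit large identified sets.

**(b)** Divide $V$ into $h=\lfloor p/2\rfloor$ ordered layers of size two, followed by a singleton if $p$ is odd. Direct an edge from every vertex to every vertex in a later layer. For $J\subseteq[h]$, add an edge within each layer in $J$, and let $\mathcal G_J$ be the resulting CPDAG. By Fact 1, each nonadjacent pair of $\mathcal G_J$ has exactly one separator, the union of the earlier layers.

Take $P$ faithful to $\mathcal G_\emptyset$, and take $n$ so large that all its nonzero tests are strong. Then $P$ is Markov to $\mathcal G_J$ and $w_{\rm test}(\mathcal G_J,\mathcal S(P))=|J|$. Hence $|\mathfrak I_s(P)|\ge\binom hs\ge(p/(3s))^s$. Two disjoint sets $J$ of size $s$ give skeletons differing in $2s$ pairs, and so graphs at distance at least $2s$.

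**(c)** *Cardinality.* Form a component from a clique $K$ of size $q-1$ and $q$ pairwise nonadjacent outer vertices, each joined to all of $K$. This graph is chordal, so it is an undirected CPDAG. Fix a Gaussian faithful to it. Let $P$ consist of $h=\lfloor p/(4q)\rfloor\ge p/(8q)$ independent copies and at least $p/2$ isolated variables. The nonzero partial correlations of $P$ belong to a finite set depending only on $q$. They are all strong if $C_q$ is large enough.

Choose $s$ components. In each, choose a vertex $j\in K$, an isolated vertex $i$, and a set $T$ consisting of one outer vertex and a subset of $K\setminus\{j\}$. Orient the component in the order: $T$, then $j$, then the rest of $K$, then the other outer vertices. Every parent set is a clique of size at most $q-1$, so there are no colliders. Now add $i\to j$.

The resulting CPDAG lies in $\mathfrak I_s(P)$, with the $s$ added edges as a witness. Its skeleton determines each $(i,j)$, and the colliders at $j$ determine $T$. A component offers $q(q-1)2^{q-2}\ge q^22^q/8$ choices of $(j,T)$. Therefore
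$$
|\mathfrak I_s(P)|\ge\binom hs\Big(\frac{q^22^q}{8}\cdot\frac p2\Big)^s\ge\Big(\frac{q2^qp^2}{128s}\Big)^s .
$$

*Diameter.* Take $s$ independent copies of the distribution in Proposition 4 with $m=\lfloor q/3\rfloor$, and add isolated variables. For large $C_q$, the tests in Proposition 4(b) are strong. The union of the copies of $D$ and the union of the copies of $D'$ then both give members of $\mathfrak I_s(P)$. By the restriction property in Appendix B.5, a path between them makes at least $m$ steps within each copy. ∎

### A.4. Proof of Theorem 3

Standardize the variables, and let $r_i$ be the correlation of $X_i$ with $X_2$, so that $r_2=1$. For $2\notin S$ and distinct $i,j\notin S$,
$$
\operatorname{Cov}(X_i,X_j\mid X_S)=r_ir_j\operatorname{Var}(X_2\mid X_S).
$$
The last factor is positive and tends to one. This proves faithfulness. It also shows that $\{\{1,2\}\}$ is eventually a witness, since $n^{-2/5}/\tau\to\infty$.

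The sample correlations satisfy $\widehat\rho_{1j}=O_P(n^{-1/2})$, and all other off-diagonal sample correlations are $o_P(1)$. The formula for a partial correlation gives, for every $j\ge2$ and every $S$,
$$
T_{1j|S}=T_{1j|\emptyset}+o_P(1),\qquad T_{1j|\emptyset}\xrightarrow{d}\mathcal N(0,1).\tag{4}
$$
Given the data, a fresh draw accepts test $l$ with probability $a_l=g(T_l)$, where $g(u)=\mathbb P(|u+\eta Z|\le t)$.

**(a)** The function $g$ decreases in $|u|$. With $\phi$ the standard normal density,
$$
e^{u^2/(2\eta^2)}g(u)=\int_{-t/\eta}^{t/\eta}\phi(z)\cosh(uz/\eta)\,dz
$$
increases in $|u|$. Hence $g(u)/g(u')\le\exp\{|u^2-u'^2|/(2\eta^2)\}$. By (4), with probability tending to one,
$$
a_{1j|S}\le2a_{1j|S\setminus\{2\}}\quad\text{for all }j\ge3,\ S,\ t>0,\ \eta\ge\underline\eta .\tag{5}
$$
Condition on data satisfying (5).

Consider the fresh draws made in one run for the pairs $\{1,j\}$, $j\ge3$. A draw has type 0 if $2\notin S$ and type 1 otherwise. Let $\Lambda_0,\Lambda_1$ be the sums of the acceptance probabilities over the draws of each type.

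PC proceeds by the size of $S$, and its adjacency sets only shrink. So if it tests $(1,j,S)$ with $2\in S$, it has already tested $(1,j,S\setminus\{2\})$. Each test is drawn at most twice, once from each endpoint. Thus (5) gives $\Lambda_1\le4\Lambda_0$.

Form a product with one factor per draw. The factor is $e^{a_l}\mathbf 1\{\text{reject}\}$ for type 0, and $e^{-a_l/4}(5/4)^{\mathbf 1\{\text{accept}\}}$ for type 1. The conditional means given the past are $(1-a_l)e^{a_l}\le1$ and $(1+a_l/4)e^{-a_l/4}\le1$. The product therefore has expectation at most one.

A run returning $\mathcal G^\star$ must delete every $\{1,j\}$, $j\ge3$, with a set containing $2$, since otherwise it marks $(1,2,j)$ as a collider. Such a run has no type 0 acceptance and $p-2$ type 1 acceptances. Its product is
$$
e^{\Lambda_0-\Lambda_1/4}(5/4)^{p-2}\ge(5/4)^{p-2}.
$$
Markov's inequality and a union bound over runs prove (a).

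**(b)** By (4), the event $\max_S|T_{12|S}|\le2$ has limiting probability greater than $0.95$. On this event, $a_{12|S}\ge\Phi(-1)-\Phi(-3)>0.15$ for all $S$, where $\Phi$ is the standard normal distribution function. A run returning $\mathcal G^\star$ keeps every edge at vertex $2$. It therefore performs and rejects all $2^{p-2}$ tests on $\{1,2\}$. This has conditional probability at most $(0.85)^{2^{p-2}}$, and a union bound finishes the proof. ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Proposition 1

*Diameter.* We use the DAG associated with a vertex order, a standard construction (see Raskutti and Uhler, 2018). Let $\mathcal G,\mathcal G'\in\mathfrak F_s(\mathcal R)$ with $\operatorname{rank}\mathcal G'\le\operatorname{rank}\mathcal G$. Choose a DAG $D'$ of $\mathcal G'$ and a topological order. For $i$ before $j$, let $S_{ij}$ consist of the predecessors of $j$ other than $i$. Add $i\to j$ to $D'$ whenever it is absent and $(i,j,S_{ij})\in\mathcal C(\mathcal G)$. Let $\mathcal H$ be the resulting CPDAG.

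By Fact 1, the test of each added edge lies outside $\mathcal C(\mathcal G')$, and hence outside $\mathcal R$. It thus belongs to $\mathcal C(\mathcal G)\setminus\mathcal R$, so at most $s$ edges are added. Clearly $\mathcal G'\preceq\mathcal H$.

Take a Gaussian faithful to $\mathcal G$. In the regression of $X_j$ on its predecessors, the coefficient of $X_i$ vanishes whenever $i,j$ are nonadjacent in $\mathcal H$. This distribution is therefore Markov to $\mathcal H$, and faithfulness gives $\mathcal G\preceq\mathcal H$. By Fact 3,
$$
d(\mathcal G,\mathcal G')\le2\operatorname{rank}\mathcal H-\operatorname{rank}\mathcal G-\operatorname{rank}\mathcal G'\le2s .
$$

*The list.* Let $m_e$ be the number of accepted tests on the pair $e$. A *correction* chooses a set $O$ of pairs with $m_e\ge1$ such that $\sum_{e\in O}\lceil m_e/2\rceil\le s$. For each $e\in O$, it either declares $e$ an edge or selects one accepted set for $e$.

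The edges of the corrected pattern are the declared edges and the pairs with $m_e=0$. An unshielded triple with shield in $O$ is marked if its center is outside the selected set. Any other unshielded triple is marked if its center lies in fewer than half of the accepted sets of its shield.

Given $\mathcal G\in\mathfrak F_s(\mathcal R)$, let $O$ consist of the pairs with $m_e\ge1$ for which at least half of the accepted tests lie in $\mathcal C(\mathcal G)$. The cost constraint holds because $|\mathcal C(\mathcal G)\setminus\mathcal R|\le s$. Every separator of $\mathcal G$ is accepted. So we can declare the true edges in $O$ and select a true separator for each other pair in $O$. Pairs with $m_e=0$ are edges of $\mathcal G$. For each remaining pair, a strict majority of its accepted sets are separators. By Fact 1, the corrected pattern is $\mathcal G$.

*Counting.* Let $n_m$ be the number of pairs with $m_e=m\ge1$. Suppose $\mathfrak F_s(\mathcal R)$ has a member, and fix one of its DAGs and a topological order. At most $s$ of its edges have an accepted test. If a vertex $j$ has $k$ nonadjacent predecessors, Fact 1 gives each of these $k$ pairs at least $2^{k-1}\ge k$ accepted tests. Hence $j$ is the later endpoint of at most $m$ nonadjacent pairs with $m_e=m$. It follows that $n_m\le s+pm$. If this inequality fails for some $m$, we return the empty list.

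For $1\le s\le p$ we now have $n_m\le2pm$. Put $x=s/(20p)\le1/20$. The number of corrections is at most
$$
x^{-s}\prod_{e:\,m_e\ge1}\big(1+(m_e+1)x^{\lceil m_e/2\rceil}\big)
\le x^{-s}\exp\Big(2p\sum_{m\ge1}m(m+1)x^{\lceil m/2\rceil}\Big).
$$
Grouping $m=2c-1$ with $m=2c$, the exponent equals
$$
16p\sum_{c\ge1}c^2x^c=\frac{16px(1+x)}{(1-x)^3}\le s .
$$
The count is therefore at most $(20ep/s)^s\le(55p/s)^s$. ∎

### B.2. Proof of Lemma 2

A nonadjacent pair of $\mathcal G$ has a separator of size at most $q$ by Fact 1. This test is accepted, so the pair is not in $\Gamma$. An edge outside $W$ has no accepted test, so it is in $\Gamma$.

Now take an unshielded triple avoiding $W$. None of its tests is accepted. The set chosen for its shield therefore omits the center exactly when the triple is a collider. ∎

### B.3. Proof of Proposition 2

Choose DAGs of $\mathcal G$ and $\mathcal G'$, and delete their edges in $W$. This takes at most $2|W|$ steps and leaves DAGs $D,D'$ with the same skeleton. Call an unshielded triple *disputed* if it is a collider in exactly one of them. The shield of a disputed triple lies in $W$.

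In any DAG, the center of an unshielded noncollider is a parent of whichever endpoint is later in a topological order. So a shield has at most $q$ noncolliders in each of $D,D'$. There are thus at most $2q|W|$ disputed triples. It remains to pass from $D$ to $D'$ with two steps per disputed triple. The argument extends the covered edge reversals of Chickering (1995).

Transform a topological order of $D$ into one of $D'$ by insertion sort. That is, process vertices in the first order, and at stage $v$ move $v$ left by adjacent swaps until the processed vertices are in the second order. Always orient the skeleton by the current order. An edge $u\to v$ of $D$ is reversed at most once, and only at stage $v$.

Consider a swap that reverses $a\to b$. Let $Z$ be the set of earlier vertices adjacent to exactly one of $a,b$. Delete the $|Z|$ edges between $Z$ and $\{a,b\}$. Now $\mathrm{Pa}(b)=\mathrm{Pa}(a)\cup\{a\}$, so reversing $a\to b$ does not change the pattern. Then restore the deleted edges. This implements the swap in $2|Z|$ steps. For each $z\in Z$, the swap changes the mark of the unshielded triple on $\{z,a,b\}$. The total cost is thus at most twice the number of mark changes during the sort.

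A mark changes only when a leg is reversed. If it changed twice, both legs would be reversed and the initial and final marks would agree. The triple would then be a chain $u\to v\to w$ in $D$. But $u\to v$ is reversed at stage $v$, before $v\to w$ is reversed at stage $w$. The chain passes through $u\leftarrow v\to w$, and its mark never changes.

Each mark therefore changes at most once, and only disputed triples change. The total number of steps is at most $2|W|+4q|W|$. ∎

### B.4. Proof of Proposition 3

By Lemma 2, we may return the empty list unless $\Gamma$ has an acyclic orientation with in-degree at most $q$. Such an orientation is found by repeatedly removing a vertex of degree at most $q$. Each nonempty clique consists of its last vertex and some of that vertex's parents. We can therefore list the at most $2^qp$ nonempty cliques, each of size at most $q+1$. This gives at most $N$ *pointed cliques* $(j,K)$, where $j\notin K$ and $K\cup\{j\}$ is a clique.

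*Encoding.* Let $\mathcal G\in\mathfrak F_s(\mathcal R)$ have a witness $W$ with $|W|\le s$. Fix a DAG $D$ of $\mathcal G$ and a topological order. Call the later vertex of a pair in $W$ its *head* and the earlier one its *tail*. Let $H$ be the set of heads, and put
$$
\Gamma_0=\Gamma\setminus W=\operatorname{Skel}(\mathcal G)\setminus W .
$$
For $j\in H$, consider the parents of $j$ that are joined to it in $\Gamma_0$. Choose among them an inclusion-maximal clique $K_j$ of $\Gamma_0$, empty if there are none. Let $Y=\bigcup_{j\in H}K_j$, and let $H_1$ be the set of heads of pairs whose tail lies in $Y$.

For each pair in $W$, with head $j$, the correction records:

- the pointed clique $(j,K_j)$;
- the tail, and whether the pair is an edge of $\mathcal G$;
- if the tail lies in $Y$, the in-degree of $j$ in $\Gamma_0[H_1]$, oriented as in $D$.

There are at most $\binom{N+s}s$ multisets of at most $s$ pointed cliques. The multiset determines $Y$, and $|Y|\le\min(p,qs)$. Each of its elements has at most $2\{p+(q+1)|Y|\}$ completions. This gives (2).

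*Recovering the parents of the heads.* The correction determines $W$, $H$, $H_1$, $\Gamma_0$, the skeleton of $\mathcal G$, and the orientations of its edges in $W$. Let $\{x,j\}\in\Gamma_0$ with $j\in H$ and $x\notin H_1$. We claim that $x\to j$ if and only if one of the following holds:

1. $x\in K_j$;
2. $\{x,y\}\in W$ for some $y\in K_j$;
3. $\{x,y\}\notin W$ and $(x,j,y)$ is marked in $\Pi$ for some $y\in K_j$.

The first case clearly gives $x\to j$. In the second, $y\in Y$ and $x\notin H_1$, so $y$ is the head of $\{x,y\}$. Then $x$ precedes $y$, which precedes $j$. In the third, the triple avoids $W$, so it is a collider of $D$ by Lemma 2.

Conversely, let $x\notin K_j$ be a parent of $j$. By maximality, $x$ is nonadjacent in $\Gamma_0$ to some $y\in K_j$. Either $\{x,y\}\in W$, or $(x,j,y)$ is a collider avoiding $W$. This proves the claim.

Applied at either endpoint, the claim orients every edge of $\Gamma_0$ that meets $H$, except those inside $H_1$. An acyclic orientation is recovered from its in-degrees by repeatedly removing a source. So the recorded in-degrees orient $\Gamma_0[H_1]$. We now know $\mathrm{Pa}_D(j)$ for every $j\in H$.

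*Recovering the marks.* Triples avoiding $W$ have their marks from $\Pi$. Any other unshielded triple contains a pair of $W$, with tail $i$ and head $j$, and a third vertex $k$. If its center is $i$, it is a noncollider because $i\to j$. If its center is $j$, it is a collider exactly when $k\in\mathrm{Pa}_D(j)$. If its center is $k$, it is a collider exactly when $k\notin\mathrm{Pa}_D(j)$, because $i$ precedes $j$.

Thus the correction determines $\mathcal G$. We apply this decoding to every possible correction and discard those for which it fails. ∎

### B.5. Proof of Proposition 4

Take a complete DAG on the ordered set
$$
K=(u_1,v_1,z_1,\ldots,u_m,v_m,z_m).
$$
Add a source $x$ with edges to all $u_k$ and $v_k$. In $D$, add a vertex $y$ with edges to all of $K$. In $D'$, add $y$ with edges from all of $K$. Both DAGs have in-degree at most $3m$.

**(a)** We use the *restriction property* of Kang et al. (2026, Appendix D), which follows from Fact 3. Restricting a path of CPDAGs to a vertex set $U$, by taking induced subgraphs of DAG representatives, gives a path whose steps are exactly the original steps on pairs within $U$.

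Consider a path from the class of $D$ to that of $D'$, with $\ell_1$ steps on $\{x,y\}$ and $\ell_2$ other steps. For each of the latter, discard one group $\{u_k,v_k,z_k\}$ that it touches. Then $r\ge m-\ell_2$ groups remain, and we renumber them. Restrict the path to $x$, $y$ and these groups. The result has $\ell_1$ steps, all on $\{x,y\}$.

It suffices to show $\ell_1\ge r$. This is trivial for $r=0$. For $r=1$ it holds because the endpoints differ on the triple $(x,u_1,y)$. Let $r\ge2$.

Along the restricted path, $(x,u_k,z_l)$ is always a collider for $l<k$ and a noncollider for $l\ge k$. So every DAG of every class on it contains $x\to u_k$ for $k\ge2$, and contains the directed path
$$
z_1\to u_2\to z_2\to\cdots\to u_r\to z_r .
$$
The parents of $y$ on this directed path form an initial segment. Let $h$ be its number of vertices.

Within one class, $h$ varies by at most one. Otherwise, some $u_k$ with $k\ge2$ and some $z_l$ would be parents of $y$ in one DAG and children of $y$ in an equivalent one. If $x,y$ are nonadjacent, $(x,u_k,y)$ is a collider only in the second DAG. If they are adjacent, $x\to u_k\to y$ forces $x\to y$ in the first DAG, and $(x,y,z_l)$ is a collider only there. Both cases contradict equivalence.

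Adding or deleting $\{x,y\}$ does not change $h$. The path visits $\ell_1+1$ classes, and $h$ goes from $0$ to $2r-1$. Hence $\ell_1\ge2r-2\ge r$.

**(b)** Let $X_x$, $X_y$ and the coordinates of $e$ be independent standard normal variables. Define $P$ by
$$
X_K=AX_K+\epsilon\alpha X_x+\epsilon\beta X_y+e,
$$
where $A$ is strictly lower triangular and
$$
\alpha_{u_k}=\beta_{v_k},\qquad\alpha_{v_k}=-\beta_{u_k},\qquad\alpha_{z_k}=0 .
$$
Then $P$ is Markov to $D$.

For an initial segment $J$ of $K$, conditioning on $X_J$ is the same as conditioning on $\epsilon\alpha_JX_x+\epsilon\beta_JX_y+e_J$. The conditional precision matrix of $(X_x,X_y)$ therefore has off-diagonal entry $\epsilon^2\sum_{c\in J}\alpha_c\beta_c$. This vanishes when $J$ ends at some $v_k$ or $z_k$, so $X_x$ and $X_y$ are then independent given $X_J$.

In particular, they are independent given $X_K$. Also, $X_{z_k}$ is a function of its predecessors in $K$, of $X_y$, and of fresh noise. It is therefore independent of $X_x$ given those predecessors. These are all the constraints of $D'$ in the order $(x,K,y)$, so $P$ is Markov to $D'$.

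It remains to choose the parameters. Consider the models on $D-y$, $D-x$ and $D-\{x,y\}$, obtained by taking $\epsilon=1$ and dropping the corresponding terms. The linear map $\beta\mapsto\alpha$ is onto the vectors that vanish at all $z_k$. By Fact 2, we can thus fix $(A,\beta)$ so that all three models are faithful. Put
$$
\Sigma=(I-A)^{-1}(I-A)^{-\top},\qquad\xi=(I-A)^{-1}\alpha .
$$

For a test on two vertices of $K$, the partial correlation converges as $\epsilon\to0$ to a partial correlation of $\Sigma$. This limit is nonzero.

The unshielded triples avoiding $\{\{x,y\}\}$ are $(x,u_k,z_l)$ and $(x,v_k,z_l)$. They have the same marks in $D$, $D'$ and $D-y$. So every required test involving $x$ has the form $(x,c,S)$, where $c\in K$ is d-connected to $x$ given $T=S\setminus\{y\}$ in $D-y$. Under $P$,
$$
\operatorname{Cov}(X_x,X_c\mid X_S)=\epsilon\gamma+O(\epsilon^2),\qquad\gamma=\xi_c-\Sigma_{cT}\Sigma_{TT}^{-1}\xi_T .
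$$
In the faithful model on $D-y$, we have $\operatorname{Cov}(X_K)=\Sigma+\xi\xi^\top$ and $\operatorname{Cov}(X_K,X_x)=\xi$. There the Sherman–Morrison formula gives
$$
\operatorname{Cov}(X_x,X_c\mid X_T)=\frac{\gamma}{1+\xi_T^\top\Sigma_{TT}^{-1}\xi_T}.
$$
Hence $\gamma\ne0$. The tests of the edges $\{y,c\}$ are handled in the same way, using $\beta$ and $D-x$. There are finitely many tests, so any sufficiently small $\epsilon>0$ makes all the required partial correlations nonzero. ∎
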